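# Decidable confluence for function-free monadic range-restricted Constraint Handling Rules and for Petri nets with equality data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confluence of a terminating Constraint Handling Rules (CHR) program is decided by joining finitely many critical pairs. This paper gives an exact test that does not need termination. A multiset rewriting system is confluent if and only if its *primitive pairs* are joinable. If the rules are finite up to an effective symmetry under which tuples of multisets are well-quasi-ordered, then the primitive pairs are finite up to symmetry, and we show how to compute them. We deduce that confluence is decidable for function-free CHR programs with equality that are monadic and range-restricted. It becomes undecidable when either of the last two restrictions is dropped. We then decide confluence for all Petri nets with equality data. With ordered data, it is decidable for range-restricted nets, and semi-decidable but undecidable in general.

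## 1 Introduction

Constraint Handling Rules (CHR) is a concurrent rule-based language (Frühwirth 1998). A program rewrites a multiset of atoms, accumulates built-in constraints on their variables, and never undoes a choice between applicable rules.

Confluence is the property that makes these choices harmless: two computations from one state can always be continued to a common state. In CHR it also guarantees that the logical reading of the program is consistent (Abdennadher et al. 1999).

For terminating programs there is a finite and exact test, namely joinability of the critical pairs (Abdennadher 1997; Abdennadher et al. 1999). Haemmerlé (2012) pointed out how much this leaves aside. Propagation rules loop under the abstract semantics, and many concurrent programs are not meant to stop. Improving on strong confluence (Haemmerlé and Fages 2007; Raiser and Tacchella 2007), he derived from van Oostrom's (1994) decreasing diagrams a criterion for such programs, called rule-decreasingness. The criterion is only sufficient. He exhibited a confluent program with duplicate removal that escapes it, and asked for methods that handle such programs. The same failure occurs without function symbols.

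**Example 1 (Token merging).** The following program, in the style of the protocol of Israeli and Jalfon (1990), lets tokens $\mathbf t$ travel between nodes $\mathbf n$ and merge when they meet:

$$
\mathit{move}\ @\ \ \mathbf n(y)\,\backslash\,\mathbf t(x)\iff \mathbf t(y)
\qquad\qquad
\mathit{merge}\ @\ \ \mathbf t(x)\,\backslash\,\mathbf t(x)\iff\top
$$

It is non-terminating and confluent, but not rule-decreasing (see Example 10).

The underlying question is whether any finite, exact test survives the loss of termination. Decreasing diagrams are complete for abstract rewriting (Endrullis et al. 2026), but this gives no algorithm. As far as we know, decidability without termination has been established only for propositional programs, which are ordinary Petri nets (Verma et al. 2001; Leahu and Ţiplea 2006). Gabbrielli et al. (2010) decide divergence for function-free range-restricted programs, but from a given goal, which fixes the set of variables. Confluence concerns all states, and hence unboundedly many variables.

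This paper makes three contributions.

- In Section 4, we replace critical pairs by *primitive pairs*. Their joinability is equivalent to confluence of multiset rewriting, with no labels and no condition on the joining reductions. For systems that are finite up to symmetry, we compute them under effectiveness and well-quasi-ordering assumptions on the atoms.
- In Section 5, we decide confluence for function-free, monadic, range-restricted programs. Propagation, failure, and equations in guards and bodies are all allowed. We also show that binary predicates or local variables make the problem undecidable.
- In Section 6, we settle confluence for Petri nets whose transitions may introduce data. It is decidable with equality data, and semi-decidable but undecidable with ordered data.

Primitive pairs extend the Graver basis of a lattice (Graver 1975) to congruences in which common atoms cannot be cancelled. Graver bases of lattices are computed by completion (Pottier 1996; Hemmecke 2004), and Le and Römer (2023) prove finiteness up to symmetry for invariant lattices of infinite rank. That completion reorders steps freely, which is impossible when a step needs atoms that other steps create or consume. Equivariant Gröbner bases decide convertibility in settings like ours (Ghosh and Lasota 2024; Ghosh and Lopez 2025). They orient the equations by a term order, however, and do not tell whether the given rules are confluent.

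## 2 Preliminaries on multiset rewriting

This section fixes notation and states the known results that we use.

Let $X$ be a countable set of *atoms*. Multisets over $X$ are finite and written additively. The symbols $\le$, $\wedge$, $\vee$ denote inclusion, pointwise minimum and pointwise maximum, and $|s|$ is the size of $s$. We put $s\ominus t=s-(s\wedge t)$. The *distance* between $s$ and $t$ is $d(s,t)=|s\ominus t|+|t\ominus s|$. Tuples are compared componentwise.

A *system* $R$ is a set of pairs $(l,r)$ of multisets. Its steps are $l+k\to r+k$, for any multiset $k$. We write $\twoheadrightarrow$ for the reflexive-transitive closure of $\to$, and $\sim$ for its equivalence closure, called *convertibility*. Two multisets are *joinable* if they have a common reduct. As usual, $R$ is confluent if and only if convertible multisets are joinable. We say that $s$ *covers* $t$ if $s\twoheadrightarrow t+k$ for some $k$.

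A *domain* is a set of atoms $X$ together with a group $\Gamma$ of permutations of $X$. A set of tuples of multisets is *invariant* if it is a union of $\Gamma$-orbits, and *orbit-finite* if the union is finite. Orbit-finite sets are given by representatives.

- A domain is *well-quasi-ordered* (wqo) if, for every $n$ and every infinite sequence $\bar s_0,\bar s_1,\dots$ of $n$-tuples of multisets, there are $i<j$ and $\gamma\in\Gamma$ with $\gamma\bar s_i\le\bar s_j$.
- A domain is *effective* if $X$ is a decidable set, each $X^n$ has finitely many orbits with computable representatives, and it is decidable whether two tuples lie in the same orbit.

Over an effective domain, exhaustive search lists the orbits of all tuples of multisets of bounded size that satisfy a decidable invariant condition. Our operations on orbit-finite sets are all of this kind.

Two kinds of domain matter most. In both, $X$ consists of finitely many nullary atoms and of the atoms $p(x)$, where $p$ ranges over finitely many predicates and $x$ over a countably infinite set of *data*. In an *equality domain*, $\Gamma$ consists of all permutations of the data. In an *ordered domain*, the data are the rationals and $\Gamma$ consists of the increasing bijections. Both are effective. Both are wqo by the lemmas of Dickson and Higman, since a tuple of multisets can be written as a vector for the nullary atoms and a word with one vector per datum.

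Orbit-finite systems over these domains are the *Petri nets with equality data* and *with ordered data*. Such a net is *range-restricted* if, in each rule $(l,r)$, every datum of $r$ occurs in $l$.

In an equality domain we may *freeze* finitely many data, by regarding the atoms that carry them as nullary. This gives another equality domain, in which orbit-finite sets remain orbit-finite.

**Lemma 2 (Known results).**

1. Reachability is decidable for finite systems (Mayr 1984).
2. Covering is decidable for Petri nets with equality data (Lazić et al. 2008).
3. For Petri nets with equality data, it is decidable whether both $s\twoheadrightarrow t$ and $t\twoheadrightarrow s$ hold (Kamiński and Lasota 2024, Theorem 7).

By (1), joinability is decidable for finite systems: two control atoms suffice to run the rules first forwards and then backwards. It is therefore decidable for range-restricted nets, where the reducts of a given pair involve finitely many atoms and rules.

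## 3 Preliminaries on Constraint Handling Rules

### 3.1 Syntax

A *program* is a finite set of rules
$$\mathbb K\,\backslash\,\mathbb H\iff\mathbb G\mid\mathbb B;\mathbb C .$$
The kept head $\mathbb K$, the removed head $\mathbb H$ and the body $\mathbb B$ are multisets of user-defined atoms, and the two heads are not both empty. The guard $\mathbb G$ and the built-in body $\mathbb C$ are conjunctions of built-in constraints. Propagation rules are those with $\mathbb H$ empty.

All our programs are *function-free*. Their terms are variables and constants, the latter from a finite set given with the program. Their built-in constraints are $\top$, $\bot$ and equations, in the theory of equality where distinct constants are different.

A program is *monadic* if its user-defined predicates have arity at most one. It is *range-restricted* if every variable of a rule occurs in one of its heads.

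### 3.2 Operational semantics

Like Haemmerlé (2012), we use the very abstract semantics in the form given by Raiser et al. (2009). A *state* consists of a multiset of atoms, a conjunction of built-in constraints called the *store*, and a set of global variables. Its other variables are local.

States are identified up to renaming local variables, replacing terms by terms that the store makes equal, and replacing the store by an equivalent one. For the last purpose, local variables that occur in no atom are existentially quantified. All states with an unsatisfiable store are identified with the failed state $\bot$.

A rule applies when its heads match distinct occurrences of atoms and the store entails its guard. It removes $\mathbb H$ and adds $\mathbb B$ and $\mathbb C$. Variables outside the heads become fresh local variables. A program is *confluent* if this relation is confluent on all states.

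For range-restricted programs, it suffices to consider states $\langle m;\mathbb D\rangle$ without local variables. Indeed, no step creates one, and a derivation from any other state is obtained by making all variables global and hiding them afterwards. We abbreviate $\langle m;\top\rangle$ to $m$.

An *instance* $(l,r,\mathbb C)$ of a range-restricted rule results from substituting terms for its variables so that the guard consists of identities, and putting $l=\mathbb K+\mathbb H$ and $r=\mathbb K+\mathbb B$. Up to the identification of states, the steps are exactly
$$\langle l+k;\mathbb D\rangle\to\langle r+k;\mathbb D\wedge\mathbb C\rangle .$$
This description gives two standard properties.

- *Monotonicity.* A derivation remains valid when the same atoms and constraints are added to all its states.
- *Solved forms.* If $\sigma$ is an idempotent most general unifier of $\mathbb D$, then the derivations of $\langle m;\mathbb D\rangle$ are those of $m\sigma$ with $\mathbb D$ added.

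## 4 Primitive pairs for multiset rewriting

In this section we give the confluence test, and then show how to compute the pairs on which it rests.

### 4.1 An exact criterion

**Definition 3 (Primitive pair).** The *profile* of a pair $(s,t)$ is the triple
$$[s,t]=(s\wedge t,\ s\ominus t,\ t\ominus s).$$
A pair $(a,b)$ is a *sub-pair* of $(s,t)$ if $[a,b]\le[s,t]$. A pair is *proper* if its two components differ. A *primitive pair* of a system is a proper convertible pair that has no other proper convertible sub-pair.

A triple $(c,u,v)$ is a profile exactly when $u\wedge v=0$, and it is then the profile of $(c+u,c+v)$. Every proper convertible pair has a primitive sub-pair. If $(a,b)$ is a sub-pair of $(s,t)$, then
$$a\le s,\qquad b\le t,\qquad d(s-a,\,t-b)=d(s,t)-d(a,b).\tag{1}$$

**Theorem 4.** *A system is confluent if and only if its primitive pairs are joinable. More generally, let $Y$ be a set of multisets closed under reduction and under taking sub-multisets. If all primitive pairs in $Y\times Y$ are joinable, then any two convertible elements of $Y$ are joinable.*

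*Proof.* Necessity is clear, so we prove the second statement, by induction on distance. Let $s\ne t$ be convertible elements of $Y$, and let $(a,b)$ be a primitive sub-pair of $(s,t)$. It lies in $Y\times Y$, so $a$ and $b$ have a common reduct $w$. Then
$$s\twoheadrightarrow s-a+w\qquad\text{and}\qquad t\twoheadrightarrow t-b+w .$$
These reducts are convertible and lie in $Y$. By (1), their distance is smaller than $d(s,t)$, so they are joinable. ∎

The size of $w$ plays no role, because $w$ is added on both sides. This is why termination is not needed.

### 4.2 Computing primitive pairs

The following theorem turns the criterion into a finite test.

**Theorem 5.** *Over a wqo domain, the primitive pairs of an invariant system form an orbit-finite set. If the domain is also effective and the system is orbit-finite, this set is computable.*

Fix an orbit-finite system $R$ over an effective wqo domain. A *partial basis* is a symmetric orbit-finite set $G$ of proper convertible pairs that contains the proper rules of $R$. A *gap* of $G$ is a proper convertible pair with no sub-pair in $G$. We need a procedure that finds a gap or certifies that there is none. It will consist of two searches.

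A *$G$-step* is a step of $G$ regarded as a system. Suppose that $(a,b)\in G$ is a sub-pair of $(s,t)$, with $[s,t]=(c,u,v)$ and $[a,b]=(c',u',v')$. A $G$-step can then move either component towards the other:

- the *left contraction* is $(s-a+b,\ t)$, with profile $(c+v',\,u-u',\,v-v')$;
- the *right contraction* is $(s,\ t-b+a)$, with profile $(c+u',\,u-u',\,v-v')$.

Both preserve convertibility and decrease the distance.

A *critical pair of $G$* is a pair $(m-a+b,\ m-a'+b')$ with $(a,b),(a',b')\in G$ and $m=a\vee a'$. The **first search** looks for a gap among the critical pairs of $G$ and all their iterated contractions. This is a finite task: there are finitely many orbits of critical pairs, each pair has finitely many iterated contractions, and all these pairs are known to be convertible.

The next proof uses a convexity inequality familiar from the theory of Graver bases (Murota et al. 2004).

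**Lemma 6.** *Suppose that the first search finds no gap. For every proper convertible pair $(s,t)$, there is a $G$-step from $s$ to some $s'$ with $s\wedge t\le s'\le s\vee t$.*

*Proof.* There is a path of $G$-steps from $s$ to $t$. Let $h$ be a multiset above all its nodes, and let $B$ be the finite set of multisets below $h$. For the atoms $e$ of $h$, choose positive reals $\varepsilon_e$ that are linearly independent over $\mathbb Q$ and satisfy $\sum_e\varepsilon_e h(e)<1$. For $x\in B$, put
$$f(x)=d(x,s)+d(x,t)+\sum_e\varepsilon_e\,x(e).$$
The function $f$ is injective, and it is a sum of convex functions of the single coordinates $x(e)$.

We claim that if $y,z\in B$ are both one $G$-step away from a common multiset, then they are connected by a $G$-path in $B$ on which $f\le\max(f(y),f(z))$.

To see this, write $(y,z)=(y_0+k,z_0+k)$ with $(y_0,z_0)$ critical. If the pair is proper, then $(y_0,z_0)$ has a sub-pair $(a,b)\in G$. Put $g=b-a$. In each coordinate, $y+g$ and $z-g$ lie between $y$ and $z$ and have the same sum as they do. So both belong to $B$, and convexity gives
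$$f(y+g)+f(z-g)\le f(y)+f(z).$$
Hence one of the two contractions moves its component without increasing $f$. Perform it and repeat, keeping $k$ aside. The first search found no gap, so the process continues until the two components meet. This proves the claim.

Among the repetition-free $G$-paths from $s$ to $t$ in $B$, take one whose maximum of $f$ is least. The maximum is attained at a single node. If this node were interior, the claim applied to its two neighbours would give, after removal of loops, a path with a smaller maximum.

So every node $x$ satisfies $f(x)\le\max(f(s),f(t))<d(s,t)+1$. Thus $d(x,s)+d(x,t)=d(s,t)$, which means that $s\wedge t\le x\le s\vee t$. Take for $s'$ the second node. ∎

The step provided by Lemma 6 need not come from a sub-pair, because it may rely on atoms of $s$ that it keeps and that are absent from $t$. The second search detects the gaps that arise in this way.

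A *chain* for a triple $(c,u,v)$ is a sequence $(c_i,u_i,v_i)_{0\le i\le n}$ of profiles of pairs in $G$ such that $u=\sum_i u_i$, $v=\sum_i v_i$, and
$$c_0\le c+u_1+\dots+u_n,\qquad c_i\le c+v_0+u_1+\dots+u_{i-1}\quad(1\le i\le n).\tag{2}$$
We do not require $u\wedge v=0$ here.

**Lemma 7.**

1. *If $(c,u,v)$ has a chain, then $c+u\sim c+v$ and $u+v\ne0$.*
2. *If $G$ has a gap but the first search finds none, then the profile of some gap has a chain.*
3. *One can compute an orbit-finite set $F$ of triples having chains, such that every triple having a chain lies above an element of $F$.*

*Proof.* (1) Starting from $c+u$, replace $u_0$ by $v_0$, and then $u_i$ by $v_i$ for $i=n,\dots,1$. By the inequalities (2), these are $G$-steps. Moreover $u_0+v_0\neq0$.

(2) Let $(s,t)$ be a gap of least distance, with profile $(c,u,v)$. Take the step of Lemma 6, and let $(c_0,u_0,v_0)$ be the profile of the pair it uses. Thus $c_0+u_0\le s$ and $s'=s-u_0+v_0$.

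Since $c\le s'\le c+u+v$ and $u_0\wedge v_0=0$, we have $u_0\le u$ and $v_0\le v$. Hence
$$c_0\le c+u-u_0\qquad\text{and}\qquad[s',t]=(c+v_0,\ u-u_0,\ v-v_0).$$
By minimality, neither $(s',t)$ nor any of its iterated contractions is a gap. We can therefore apply right contractions until the two components coincide. Let $(c_i,u_i,v_i)$, for $1\le i\le n$, be the profiles used. Before the $i$-th contraction, the common part of the pair is $c+v_0+u_1+\dots+u_{i-1}$. After the last, $u$ and $v$ are exhausted. So we have a chain.

(3) Given a sequence of profiles, put $r_n=c_0+v_0$ and $r_{i-1}=(r_i\ominus u_i)\vee c_i$. For any multiset $y$, we have $y\ge r_{i-1}$ if and only if $y\ge c_i$ and $y+u_i\ge r_i$. By induction, the inequalities (2) are equivalent to $r_0\le c+v_0$.

Let $Q$ be the least set of quadruples that, for each profile $(c',u',v')$ of a pair in $G$, contains the *initial* quadruple $(c'+v',v',u',v')$ and is closed under the map
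$$(r,w,u,v)\longmapsto\big((r\ominus u')\vee c',\ w,\ u+u',\ v+v'\big).$$
Then $(c,u,v)$ has a chain if and only if $Q$ contains some $(r,w,u,v)$ with $r\ominus w\le c$.

Say that $q'$ *dominates* $q$ if $q\le q'$ and their second components are equal. The maps above preserve domination, so we may saturate as for well-structured systems (Finkel and Schnoebelen 2001). Let $Q_0$ start as the set of initial quadruples. As long as the image of an element of $Q_0$ under one of the maps dominates no element of $Q_0$, add the orbit of this image to $Q_0$.

This process stops. Second components have bounded size, so an infinite sequence of additions would have an infinite subsequence in which that size is constant. By the wqo property, some added quadruple would then dominate a $\Gamma$-image of an earlier one, which is impossible.

At the end $Q_0\subseteq Q$, and by induction on the definition of $Q$, every element of $Q$ dominates an element of $Q_0$. Take $F=\{(r\ominus w,u,v):(r,w,u,v)\in Q_0\}$. ∎

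The **second search** looks for a triple $(c,u,v)\in F$ that satisfies $u\wedge v=0$ and lies above no profile of a pair in $G$.

*Proof of Theorem 5.* If a $\Gamma$-image of one primitive pair is a sub-pair of another, the two lie in the same orbit. By the wqo property there are thus finitely many orbits of primitive pairs.

For computability, consider a partial basis $G$. By Lemma 7(1), a triple found by the second search is the profile of a gap. Conversely, suppose that $G$ has a gap and the first search finds none. By Lemma 7(2) and (3), some triple of $F$ lies below the profile of a gap. The two conditions of the second search pass from a triple to all smaller ones, so that search succeeds.

Now start from the proper rules of $R$ and their converses. As long as one of the searches finds a gap, add its orbit and the orbit of its converse to $G$. The profile of a new gap lies above no $\Gamma$-image of the profile of an earlier one, so the wqo property makes the loop stop.

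The final $G$ has no gap. It therefore contains all primitive pairs, and these are its minimal elements for the sub-pair order. ∎

**Corollary 8 (Confluence).** *Confluence is semi-decidable for orbit-finite systems over an effective wqo domain. It is decidable for range-restricted Petri nets with equality or ordered data.*

*Proof.* By Theorems 4 and 5, it suffices to join finitely many computable pairs. Joinability is semi-decidable in the first case and decidable in the second. ∎

Haemmerlé (2012) also proposed to develop completion without termination. Primitive pairs depend only on convertibility, so adding them as rules creates no new ones. Completion therefore takes one round and needs no reduction order.

**Corollary 9 (Completion).** *Add to a system at least one orientation of each non-joinable primitive pair. Whatever orientations are chosen, the result is confluent and has the same convertibility relation.*

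The added rules may have empty left-hand sides or fail to be range-restricted, so the result need not be a CHR program.

**Example 10.** Consider the program of Example 1. Its steps preserve the node atoms and the presence of a token. When there is a node, these determine the convertibility class. When there is none, the class is determined by the set of terms carrying a token. Up to converse, the primitive pairs are thus
$$\big(2\mathbf t(x),\ \mathbf t(x)\big),\quad\big(\mathbf n(y)+\mathbf t(x),\ \mathbf n(y)+\mathbf t(z)\big),\quad\big(\mathbf n(y)+\mathbf t(x)+\mathbf t(z),\ \mathbf n(y)+\mathbf t(x)\big),$$
with $x\ne z$ and $y$ arbitrary. All are joinable, so the program is confluent.

Since *move* does not terminate, rule-decreasingness would require the critical peak
$$\mathbf n(y),\mathbf t(x),\mathbf t(y)\ \xleftarrow{\ \mathit{move}\ }\ \mathbf n(y),\mathbf t(x),\mathbf t(x)\ \xrightarrow{\ \mathit{merge}\ }\ \mathbf n(y),\mathbf t(x)$$
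to be decreasing for some preorder $\preccurlyeq$ on rules. The joining reduction from the left would have three parts: steps $\prec\mathit{move}$, then at most one step $\preccurlyeq\mathit{merge}$, then steps strictly below one of the two rules.

Any such reduction begins with *move* and later uses *merge*. The *move* step lies in the second or third part, so $\mathit{move}\preccurlyeq\mathit{merge}$. The *merge* step then lies in the third part, so $\mathit{merge}\prec\mathit{move}$. This is a contradiction.

## 5 Decidability of CHR confluence

### 5.1 Monadic range-restricted programs

**Theorem 11.** *Confluence is decidable for function-free, monadic, range-restricted CHR programs, whether or not they terminate.*

This does not follow directly from Corollary 8. An equation in a body merges two variables, which affects unboundedly many atoms in one step. We treat such steps separately.

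Fix a program as in the theorem, and let $h$ bound the number of head atoms of a rule. The atoms form an equality domain whose data are the variables. An *outcome* is an equation or $\bot$. A state *can tell* an outcome $\varphi$ if it reduces to a state whose store entails $\varphi$. By solved forms, if $\sigma$ is an idempotent most general unifier of $\mathbb D$, then
$$\langle m;\mathbb D\rangle\text{ can tell }\varphi\text{ in }n\text{ steps}\iff m\sigma\text{ can tell }\varphi\sigma\text{ in }n\text{ steps}.\tag{3}$$

**Lemma 12.** *One can compute $N$ such that every state that can tell an outcome can do so in at most $N$ steps.*

*Proof.* Let $U_n$ be the set of pairs $(m,\varphi)$ such that $m$ can tell $\varphi$ in at most $n$ steps. This set is decidable, invariant, and upward closed in $m$.

A derivation of $n$ steps touches at most $nh$ atoms of its initial state. Hence the equality $U_n=U_{n+1}$ can be decided by examining, up to renaming, the pairs with $|m|\le(n+1)h$.

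The equality holds for some $n$. Otherwise, choose $(m_n,\varphi_n)\in U_{n+1}\setminus U_n$ for each $n$. Code the two sides of an equation by two new unary predicates, and $\bot$ by a new nullary atom. The wqo property gives $i<j$ and $\gamma$ with $\gamma m_i\le m_j$ and $\gamma\varphi_i=\varphi_j$. Then $(m_j,\varphi_j)\in U_{i+1}\subseteq U_j$, a contradiction.

Take $N$ with $U_N=U_{N+1}$. By (3), the last $N+1$ steps of any longer derivation that tells an outcome can be replaced by at most $N$ steps. ∎

Call a multiset *quiet* if it can tell only identities. Let $R_0$ consist of the pairs $(l,r)$ for which $(l,r,\mathbb C)$ is an instance with $\mathbb C$ made of identities. This is a range-restricted Petri net with equality data.

Steps of $R_0$ are steps of the program, and from a quiet multiset there are no others. Quiet multisets are closed under reduction and, by monotonicity, under taking sub-multisets.

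**Lemma 13.** *The program is confluent if and only if both of the following hold:*

- *(a) whenever $m\to S$ and $m$ can tell $\varphi$, the state $S$ can tell $\varphi$;*
- *(b) every primitive pair of $R_0$ with quiet components is joinable in $R_0$.*

*Proof.* Suppose that the program is confluent. Condition (a) holds because stores only grow. A pair as in (b) is convertible, hence joinable in the program. By quietness, the joining reductions belong to $R_0$.

Conversely, assume (a) and (b), and let $S=\langle m;\mathbb D\rangle$ reduce to $S_1$ and $S_2$. By solved forms, (a) extends to arbitrary states. So all reducts of $S$ can tell the same set $T$ of outcomes. If $\bot\in T$, both $S_1$ and $S_2$ reduce to $\bot$.

Otherwise, $T$ contains finitely many equations besides identities, since they involve only constants and variables of $S$. Let $\mathbb E$ be their conjunction. Telling them one after another, we obtain $S_i\twoheadrightarrow\langle m_i;\mathbb E\rangle$ for $i=1,2$. Let $\sigma$ be an idempotent most general unifier of $\mathbb E$. We may assume $m_i=m_i\sigma$. Each $m_i$ is quiet, for otherwise $\langle m_i;\mathbb E\rangle$ could tell an outcome outside $T$.

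Now apply $\sigma$ to the two derivations $S\twoheadrightarrow\langle m_i;\mathbb E\rangle$. Every store in them is entailed by $\mathbb E$. So $\sigma$ identifies all the terms that these stores identify, and turns each instance used into one whose built-in body consists of identities. Hence $m\sigma\twoheadrightarrow m_i$ in $R_0$.

Thus $m_1$ and $m_2$ are quiet and convertible in $R_0$. By (b) and Theorem 4 they are joinable. Adding $\mathbb E$ joins $S_1$ and $S_2$. ∎

*Proof of Theorem 11.* By Lemma 12, telling and quietness are decidable.

It suffices to check (a) for $|m|\le(N+1)h$. Indeed, the step and the telling derivation together touch at most that many atoms of $m$, and the other atoms can be added back by monotonicity. Up to renaming, this leaves finitely many cases.

Condition (b) is decidable by Theorem 5, since joinability is decidable in $R_0$. ∎

### 5.2 On the two restrictions

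Neither monadicity nor range restriction can be omitted from Theorem 11.

**Theorem 14.** *For function-free CHR programs, confluence is:*

1. *not semi-decidable for range-restricted programs with predicates of arity at most two;*
2. *undecidable for monadic programs, even without built-in constraints.*

The proof adapts two known devices: the two-way simulation of a deterministic machine (Post 1947), and the use of fresh names for zero tests (Rosa-Velardo and de Frutos-Escrig 2011). The additional difficulty is to control all states, including those that encode no configuration.

*Proof.* Consider a two-counter machine with initial state $q_0$ and halting state $q_h$, started with both counters at zero. Each state $q\ne q_h$ has one instruction. An *increment* raises a counter and goes to $q'$. A *test* goes to $q''$ if a counter is zero, and otherwise lowers it and goes to $q'$. We may assume that the counters are zero if the machine halts. Halting is semi-decidable but undecidable (Minsky 1967).

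(1) Each machine state becomes a binary predicate, whose atoms we call *control atoms*. An increment of the first counter gives the first rule below, and a test gives the other two. The second counter is treated symmetrically.
$$
\begin{aligned}
\mathit{next}(x,x')\,\backslash\,q(x,y)&\iff q'(x',y)\\
\mathit{next}(x',x)\,\backslash\,q(x,y)&\iff q'(x',y)\\
\mathit{zero}(x)\,\backslash\,q(x,y)&\iff q''(x,y)
\end{aligned}
$$
Each of these rules is also included with its two control atoms exchanged. Further rules rewrite each of the following patterns to $\bot$:

- two control atoms;
- two *zero* atoms;
- two *next* atoms with the same source, or with the same target;
- the atoms $\mathit{next}(x,y),\mathit{zero}(y)$.

A multiset containing such a pattern is *malformed*. Finally, with a nullary atom *flag*, we add
$$\mathit{zero}(x),q_0(x,x)\,\backslash\,\mathit{flag}\iff\top\qquad\qquad q_h(x,y),\mathit{flag}\iff\bot .$$
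We show that the program is confluent if and only if the machine does not halt.

Suppose that it halts, with counters bounded by $n$. The state
$$\mathit{zero}(x_0),\ \mathit{next}(x_0,x_1),\dots,\mathit{next}(x_{n-1},x_n),\ q_0(x_0,x_0),\ \mathit{flag}$$
reduces to $\bot$. It can also drop its flag, after which it can never fail. So the program is not confluent.

Suppose that the machine does not halt. By solved forms, it suffices to join the reducts of a multiset $m$. Non-failing steps preserve the *zero* and *next* atoms and the number of control atoms. So if $m$ is malformed, all its reducts reduce to $\bot$. If it is not malformed and has no control atom, it is irreducible.

In the remaining case, let $K$ be the set of control atoms reachable from $m$ by the two-way rules. Call $q_0(x,x)$ *initial* if $\mathit{zero}(x)$ occurs in $m$. If $K$ has no initial atom, all reducts other than $\bot$ are mutually reachable, so any two reducts are joinable.

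If $K$ has an initial atom, the *next* atoms starting from its argument form a simple path that no other *next* atom touches. The elements of $K$ are then machine configurations, connected to the initial one by forward and backward machine steps. The machine is deterministic, so such steps do not change whether a configuration eventually halts. Hence $K$ contains no $q_h$ atom, and all reducts of $m$ reduce to the state with the initial atom and no flag.

(2) The control atoms are now nullary: the machine states, *idle* and *fork*. There is one more nullary atom, *junk*. Counter $i$ is represented by a pointer $a_i(x)$ and copies of $c_i(x)$. The instructions give the rules
$$
\begin{array}{ll}
\text{increment:}& q,\ a_i(x)\iff q',\ a_i(x),\ c_i(x)\\
\text{test:}& q,\ a_i(x),\ c_i(x)\iff q',\ a_i(x)\qquad q,\ a_i(x)\iff q'',\ a_i(y)
\end{array}
$$
To these we add, for every machine state $q$ and unary predicate $p$,
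$$
\begin{array}{llll}
\mathit{start}\ @& \mathit{idle},\mathit{junk}\iff q_0,a_1(x),a_2(y)\quad&\mathit{abort}\ @& q\iff\mathit{idle},\mathit{junk}\\
\mathit{halt}\ @& q_h,a_1(x),a_2(y)\iff\mathit{idle}&\mathit{clean}\ @&\mathit{idle},p(x)\iff\mathit{idle},\mathit{junk}\\
&\mathit{fork}\iff\mathit{idle}&&\mathit{fork}\iff\mathit{idle},\mathit{junk}
\end{array}
$$
We show that this program is confluent if and only if the machine halts.

If it halts, then $\mathit{idle},\mathit{junk}\twoheadrightarrow\mathit{idle}$. Steps preserve the store and the number $k$ of control atoms. A state with $k=0$ is irreducible. When $k>0$, we can make all control atoms idle, turn all unary atoms into junk, and remove the junk. This leaves $k$ copies of *idle*, so the program is confluent.

Conversely, suppose that the program is confluent. Since *idle* is irreducible, the two *fork* rules force $\mathit{idle},\mathit{junk}\twoheadrightarrow\mathit{idle}$. This derivation ends with *halt*, and between the last *start* and that step it uses only instruction rules. These preserve the numbers of *junk*, $a_1$ and $a_2$ atoms. So this segment has no junk and exactly one pointer per counter.

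Pointers are only ever placed on fresh variables. An atom $c_i(x)$ without $a_i(x)$ would therefore survive to the end, which is impossible. Hence the segment begins with no $c_i$ atom and takes zero branches only when the counter is zero. It is a halting run of the machine. ∎

## 6 Confluence of Petri nets with data

In a net that is not range-restricted, a transition may introduce a datum. Unlike a local variable of CHR, this datum need not be fresh. For equality data, this difference restores decidability.

**Theorem 15.** *Confluence is decidable for Petri nets with equality data. For Petri nets with ordered data, it is semi-decidable but undecidable.*

We will not decide joinability of individual pairs. Corollary 8 semi-decides confluence, so it is enough to give certificates of non-confluence. Until the proof of the theorem, $R$ is a Petri net with equality data.

On finitely many data, every permutation agrees with one of finite order. Iterating the latter shows that, for any invariant preorder $\trianglerighteq$ on multisets,
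$$s\trianglerighteq\gamma s\quad\text{implies}\quad\gamma s\trianglerighteq s.\tag{4}$$

A *hub* is a multiset $z$ that is covered by every multiset convertible with it.

**Lemma 16.** *Given nets $E$ and $R$ over an equality domain and multisets $s,t$, one can decide:*

1. *whether $s$ and $t$ are convertible in $E$;*
2. *whether the $E$-convertibility class of $s$ is closed under steps of $R$;*
3. *whether $s$ is a hub of $R$, and whether its $R$-convertibility class contains one.*

*Proof.* We first show how to compute, given $a$, the orbits of the minimal multisets above $a$ in the $E$-class of $s$. Here the data of $s$ and $a$, and any other finitely many data we wish, are frozen.

Take new nullary atoms $\alpha,\beta,\kappa$. Consider the net with rules $(\alpha,\kappa+s)$, $(\beta,\kappa+a)$, and $(\kappa+l,\kappa+r)$ for $(l,r)\in E$. Its steps preserve the number of new atoms, and a multiset without new atoms is convertible only with itself. Moreover, $\alpha$ is convertible with $\beta+k$ exactly when $a+k$ lies in the $E$-class of $s$. So $(\alpha,\beta+k)$ is primitive exactly when $a+k$ is one of the minimal multisets sought. Theorem 5 computes these pairs.

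For (1), take $a=t$.

For (2), freeze the data of $s$ and take one rule $(l,r)$ from each orbit of $R$. Freeze its data as well. For each minimal $x\ge l$ in the class, check that $x-l+r$ is $E$-convertible with $x$. The same then holds for every larger $x$.

For (3), take $E=R$ and $a=0$. The multiset $s$ is a hub if and only if all minimal elements of its class cover it, which is decidable by Lemma 2(2). Any element of the class below a hub is again a hub, so the class contains a hub if and only if one of its minimal elements is one. ∎

Let $z$ be a hub, and freeze its data. Let $J$ be the set of atoms $e$ such that $z$ covers $z+e$. It is orbit-finite, and computable by Lemma 2(2). Let $\twoheadrightarrow_z$ denote reduction in the net obtained from $R$ by adding the rules $(0,e)$ and $(e,0)$ for all $e\in J$.

The set $M=\{m:z\twoheadrightarrow z+m\}$ is closed under sums. Its elements are multisets over $J$, and every multiset over $J$ lies below one of them. It follows that
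$$\text{if }s\ge z\text{ and }s\twoheadrightarrow_z t,\text{ then }s\twoheadrightarrow t+k\text{ for some }k\text{ over }J.\tag{5}$$
Indeed, we can first use $z$ to produce all the atoms that the added rules would create, and then perform only the steps of $R$.

**Lemma 17.** *The net $R$ is non-confluent if and only if one of the following obstructions exists:*

- *(O1) a multiset whose convertibility class contains no hub;*
- *(O2) a hub $z$, a permutation $\gamma$ fixing its data, and multisets $s,t$ with $z\le s$, $z\sim s$ and $s\twoheadrightarrow t\ge\gamma s$, such that $t\twoheadrightarrow_z s$ fails;*
- *(O3) a system $E$, orbit-finite once finitely many data are frozen, and multisets $s\sim t$ whose $E$-classes are distinct and closed under steps of $R$.*

*Proof.* Suppose that $R$ is confluent. Then (O3) is clearly impossible.

To exclude (O1), consider the class of a multiset $s$, and freeze the data of $s$. The minimal elements of the class form finitely many orbits. Let $z$ be a common reduct of representatives of these orbits, so that every element of the class covers some $\gamma z$.

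Given $t$ in the class, apply this to a common reduct of $t$ and $z$. We find that $t$ and $z$ both cover the same $\gamma z$. By (4), $\gamma z$ covers $z$. Hence $t$ covers $z$, and $z$ is a hub.

To exclude (O2), write $t=\gamma s+p$. Both $\gamma s$ and $t$ are convertible with $z$, so $z+p\sim z$. A common reduct of $z+p$ and $z$ covers $z$, so $z+p\twoheadrightarrow z+m$ for some $m\in M$. Therefore $z+p\twoheadrightarrow_z z$. Since $\gamma s\ge z$, we get $s\twoheadrightarrow t\twoheadrightarrow_z\gamma s$. By (4), $\gamma s\twoheadrightarrow_z s$, and thus $t\twoheadrightarrow_z s$.

Conversely, suppose that there is no obstruction. Let $C$ be a convertibility class, and let $z\in C$ be a hub, with its data frozen. Call $t$ *recurrent* if $t\twoheadrightarrow_z t'$ always implies $t'\twoheadrightarrow_z t$. Every $\twoheadrightarrow_z$-reduct of a recurrent multiset is recurrent.

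The hub is recurrent. If $z\twoheadrightarrow_z t$, then (5) and the hub property give $z\twoheadrightarrow t+k\twoheadrightarrow z+m$ with $k$ and $m$ over $J$. So $t\twoheadrightarrow_z z$.

*Step 1: every element of $C$ reduces in $R$ to a recurrent multiset above $z$.* Suppose that some element does not. It reduces to some $s_0\ge z$. Given a reduct $s_i\ge z$, which is not recurrent, choose $t$ with $s_i\twoheadrightarrow_z t$ but not $t\twoheadrightarrow_z s_i$. By (5) and the hub property,
$$s_i\twoheadrightarrow t+k\twoheadrightarrow s_{i+1}\ge z$$
for some $k$ over $J$ and some $s_{i+1}$. As $t\twoheadrightarrow_z s_{i+1}$, no $s_j$ with $j>i$ satisfies $s_j\twoheadrightarrow_z s_i$. The wqo property gives $i<j$ and $\gamma$ with $\gamma s_i\le s_j$. This is an obstruction (O2).

*Step 2: the recurrent elements of $C$ are connected by reversible steps.* Let $E$ be the system of all pairs $(t,t')$ such that $t\to t'$ in $R$ and $t'\twoheadrightarrow_z t$. Multisets convertible in $E$ are mutually reachable by $\twoheadrightarrow_z$. So the $E$-class of a recurrent multiset consists of recurrent multisets, and is therefore closed under steps of $R$.

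The system $E$ is invariant. By Theorem 5 its primitive pairs form an orbit-finite system, and by repeated contraction this system has the same convertibility as $E$. Since there is no obstruction (O3), every recurrent element of $C$ is $E$-convertible with $z$.

*Step 3: for every $t$ in the $E$-class of $z$, there is $m\in M$ with $z\twoheadrightarrow t+m$.* This holds for $z$ and is preserved by forward steps. For a backward step, let $t\to t'$ within the class, and suppose that $z\twoheadrightarrow t'+m$ with $m\in M$.

By the hub property, $t'+m\twoheadrightarrow z+m_1$ with $m_1\in M$. By (5), $z\twoheadrightarrow t+k$ for some $k$. Then
$$z\twoheadrightarrow z+m\twoheadrightarrow t+k+m\to t'+k+m\twoheadrightarrow z+k+m_1 ,$$
so $k+m_1\in M$. Also $z\twoheadrightarrow z+m_1\twoheadrightarrow t+k+m_1$, which is the required property of $t$.

Now take two elements of $C$. By Step 1 they reduce to recurrent multisets $t_1,t_2\ge z$. By Steps 2 and 3 there are $m_1,m_2\in M$ with $z\twoheadrightarrow t_i+m_i$. Write $t_i+m_i=z+n_i$, so that $n_i\in M$. Since $t_i\ge z$,
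$$t_i\twoheadrightarrow t_i+m_i=z+n_i\twoheadrightarrow z+n_1+n_2\qquad(i=1,2).$$
The two elements are joinable, and so $R$ is confluent. ∎

*Proof of Theorem 15.* For equality data, the obstructions of Lemma 17 can be enumerated. Lemma 16 recognizes hubs and the obstructions (O1) and (O3). For (O2), once a reduction $s\twoheadrightarrow t$ has been found, Lemma 2(3) decides whether $t\twoheadrightarrow_z s$. Thus non-confluence is semi-decidable. So is confluence, by Corollary 8, and the problem is decidable.

For ordered data, Corollary 8 gives semi-decidability. For undecidability, modify the program of Theorem 14(2) by giving every control atom a rational argument $\tau$, its clock. Rules that used fresh variables now choose values above $\tau$ and move the clock above these values. The other rules keep the clock. Add $\mathit{idle}(\tau)\to\mathit{idle}(\tau')$ for all $\tau<\tau'$.

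If the machine halts, a multiset with $k>0$ control atoms reduces to $k$ copies of $\mathit{idle}(\tau)$ for all sufficiently large $\tau$. So the net is confluent.

Conversely, confluence forces $\mathit{idle}(\tau)+\mathit{junk}\twoheadrightarrow\mathit{idle}(\tau')$ for some $\tau'$. Along this reduction no datum exceeds the clock, so each newly chosen value is absent from the current multiset. The argument of Theorem 14(2) then shows that the machine halts. ∎

## 7 Conclusion

A finite and exact confluence test does not depend on termination. For orbit-finite multiset rewriting over an effective wqo domain, it suffices to join the primitive pairs, and these can be computed. This decides confluence for function-free, monadic, range-restricted CHR, a class that contains confluent programs beyond the reach of rule-decreasingness. Combined with certificates of non-confluence, it also decides confluence for all Petri nets with equality data.

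Our procedures stop by well-quasi-ordering arguments, and we have not determined their complexity. They also do not cover solvers with binary predicates, such as the classical one for partial orders. By Theorem 14(1), no effectively checkable criterion is complete for all range-restricted programs of that arity. It remains to find natural subclasses of them with finitely many primitive pairs up to renaming.
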